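# A Short, Elementary Proof of Statistical Decidability in Linear, Non-Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

The observed distribution of a linear, non-Gaussian acyclic model (a LiNGAM) determines its causal graph [Shimizu et al., 2006]. Genin and Mayo-Wilson [2020, Theorem 4.1] proved more: among LiNGAMs with a density and with coefficients below a fixed bound, the distributions that carry a given edge form an open set in the weak topology. It follows that the direction of an edge can be learned with error control at every sample size.

This note proves their theorem from textbook properties of characteristic functions. The proof needs neither the density nor the bound, and it shows that the whole coefficient matrix is a continuous function of the observed distribution.

The original proof combines an induction on matrices, a lemma on the persistence of dependence under weak convergence, and the theorem of Lukacs and King [1954], which contains the Darmois–Skitovich theorem. That citation carries most of the difficulty. The standard proof of Darmois–Skitovich takes repeated finite differences and then applies Marcinkiewicz's theorem, which rests on complex analysis [Kagan et al., 1973]. The recent self-contained account of LiNGAM identifiability by Forré [2026] also goes through Marcinkiewicz's theorem. Theis [2004] gives a more direct proof of identifiability for independent component analysis, using the fact that independence makes a logarithmic Hessian diagonal (see also Lin [1997]). That method needs two derivatives of the density or the characteristic function, and the hypotheses here supply neither.

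The proof below uses a single identity, a derivative-free form of the Hessian condition. The identity passes to weak limits, and one substitution in it shows that a noise term entering two independent coordinates is Gaussian. This replaces all three ingredients of the original proof, and no characterization of the Gaussian law is cited. The whole argument consists of Section 2 and the proof of Theorem 4.1. Section 3 is needed only for the statistical corollaries.

Several ideas are borrowed. Taking a subsequential limit of the matrices that relate two noise vectors is the plan of Genin and Mayo-Wilson. Eliminating a permutation by acyclicity is due to Shimizu et al. Equation (2) below is of the type that arises in the theorem of Kac [1939] and Bernstein [1941]. Normalizing rows is customary in independent component analysis, where Samworth and Yuan [2012] prove a related continuity result in Wasserstein distance. Genin [2021] and Genin and Mayo-Wilson [2024] go on to study hidden confounders; the comparison of proofs made here is with the 2020 paper.

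## 1 Background: Models and Characteristic Functions

A *linear causal model* on $d$ variables is a triple $M=\langle \mathbf X,\mathbf e,B\rangle$ satisfying $\mathbf X=B\mathbf X+\mathbf e$, where

1. the graph $G(M)$, which contains $i\to j$ exactly when $B_{ji}\ne0$, has no loops or directed cycles;
2. the noise terms $e_1,\dots,e_d$ are independent.

By the first condition, $I-B$ is invertible and has unit diagonal. Write $P_M$ for the law of $\mathbf X$, and $P[\mathcal M]=\{P_M:M\in\mathcal M\}$ for a class $\mathcal M$ of models.

Let $\mathrm L_d$ be the class of all such models, and let $\mathrm{LNG}_d$ consist of those with no Gaussian noise term. Constants count as Gaussian. Genin and Mayo-Wilson work in the class $\mathrm{LNG}_d^c$, where in addition $P_M$ has a Lebesgue density and every $|B_{ij}|\le c$. A density excludes constant noise, so the convention about constants removes none of their models.

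The characteristic function of a random column vector $\mathbf Y$ is $\Phi(t)=\mathbb E\exp(\mathrm i\,t\mathbf Y)$, where $t$ is a row vector. It is continuous, it determines the law of $\mathbf Y$, and it factors when the coordinates are independent. Weak convergence, written $\Rightarrow$, is metrizable. It implies uniform convergence of characteristic functions on bounded sets [Kallenberg, 2002, Theorem 5.3]. In particular, if $\mathbf Y_n\Rightarrow\mathbf Y$ and $t_n\to t$, then $\Phi_n(t_n)\to\Phi(t)$.

## 2 Identifiability of the Noise Terms

Say that row vectors $a,b\in\mathbb R^d$ **split** a characteristic function $\Phi$ if

$$\Phi(t+xa+yb)\,\Phi(t)=\Phi(t+xa)\,\Phi(t+yb)\qquad\text{for all } t\in\mathbb R^d,\ x,y\in\mathbb R. \tag{1}$$

The case $t=0$ says that $a\mathbf Y$ and $b\mathbf Y$ are independent, which is the hypothesis of the Darmois–Skitovich theorem. The first lemma shows that invertibility gives (1) at every $t$. That extra freedom is what makes the second lemma elementary.

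**Lemma 2.1.** *If $C$ is invertible and $C\mathbf Y$ has independent coordinates, then any two different rows of $C$ split the characteristic function $\Phi$ of $\mathbf Y$.*

*Proof.* Every $t$ has the form $sC$, and $\Phi(sC)=\prod_r\varphi_r(s_r)$, where $\varphi_r$ is the characteristic function of $(C\mathbf Y)_r$. For the first two rows, say, both sides of (1) equal

$$\varphi_1(s_1)\,\varphi_1(s_1+x)\,\varphi_2(s_2)\,\varphi_2(s_2+y)\prod_{r>2}\varphi_r(s_r)^2. \qquad\square$$

**Lemma 2.2.** *Suppose that $\mathbf e$ has independent coordinates and that $a,b$ split its characteristic function. If $a_kb_k\neq0$, then $e_k$ is Gaussian.*

*Proof.* Rescale $a$ and $b$ so that $a_k=b_k=1$. Let $f_l$ be the characteristic function of $e_l$, and put $f=f_k$. In (1), take $x=y=h$, and let $t$ have $z$ in position $k$ and zeros elsewhere:

$$f(z+2h)\,f(z)\prod_{l\ne k}f_l(ha_l+hb_l)=f(z+h)^2\prod_{l\neq k}f_l(ha_l)f_l(hb_l).$$

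The products do not involve $z$, and they tend to $1$ as $h\to0$. So there are $\delta>0$ and a function $\kappa$ with

$$f(z+h)^2=\kappa(h)\,f(z)\,f(z+2h)\qquad\text{for all } z\in\mathbb R,\ |h|\le\delta. \tag{2}$$

By (2), a zero of $f$ at $z$ would spread to $[z-\delta,z+\delta]$, and step by step to the origin, where $f=1$. Thus $f$ has no zeros, and $f=\exp g$ for a continuous $g:\mathbb R\to\mathbb C$ with $g(0)=0$.

Fix $0<h\le\delta$. The continuous function $z\mapsto 2g(z+h)-g(z)-g(z+2h)$ has constant exponential $\kappa(h)$, so it is constant. A sequence with constant second differences is quadratic, so $g$ agrees on $h\mathbb Z$ with a polynomial of degree at most two. The polynomials obtained for $h=\delta,\delta/2,\delta/3,\dots$ all agree on $\delta\mathbb Z$, and so they coincide. By continuity, $g(z)=\beta z+\gamma z^2$ on all of $\mathbb R$.

Since $\exp(2\gamma z^2)=f(z)f(-z)=|f(z)|^2\in(0,1]$ for every $z$, the number $\gamma$ is real and at most zero. Since $|f|\le1$ on both sides of the origin, $\operatorname{Re}\beta=0$. Hence $f$ is a Gaussian characteristic function. $\square$

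## 3 Decidability and Progressiveness

The following notions are those of Genin [2018] and Genin and Mayo-Wilson [2020]. A **question** about a class $\mathcal M$ is a family of disjoint subsets of $\mathcal M$, called its answers. A **method** maps each finite i.i.d. sample either to an answer or to $\mathcal M$, which signifies suspension of judgment. Its decision regions must be measurable and have Lebesgue-null boundaries.

Each of the next conditions is required under every model that lies in some answer. A method is **consistent** if its chance of giving the true answer tends to one. A question is **statistically decidable** if, for each $\alpha>0$, some consistent method gives a false answer with chance at most $\alpha$ at all sample sizes. It is **progressively solvable** if, for each $\alpha>0$, some consistent method has a chance of giving the true answer that never falls by $\alpha$ or more between one sample size and a larger one.

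Let $\mathcal M_{i\to j}$, $\mathcal M_{i\circ j}$ and $\mathcal M_G$ consist of the models in $\mathcal M$ that have, respectively, the edge $i\to j$, no edge between $i$ and $j$, and the graph $G$. Genin [2018] gives general topological criteria for both kinds of success. The case needed here has a short direct proof, which does not require densities.

**Theorem 3.1.** *Let $\mathcal M\subseteq\mathrm L_d$. Suppose that whenever $M,M_1,M_2,\ldots\in\mathcal M$ and $P_{M_n}\Rightarrow P_M$, we have $G(M)\subseteq G(M_n)$ for all large $n$. Then $\{\mathcal M_{i\to j},\mathcal M_{j\to i}\}$ is statistically decidable, and both $\{\mathcal M_{i\circ j},\mathcal M_{i\to j},\mathcal M_{j\to i}\}$ and $\{\mathcal M_G: G\text{ acyclic}\}$ are progressively solvable.*

*Proof.* Fix $\alpha\in(0,1)$. List the orthants $\{x:x\le q\}$ with $q\in\mathbb Q^d$ as $R_1,R_2,\dots$, and put $\rho_m(P,Q)=\max_{k\le m}|P(R_k)-Q(R_k)|$. Let $\hat P_m$ be the empirical law of the first $n_m=\lceil m8^m/\alpha\rceil$ observations, and set

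$$K_m=\{N\in\mathcal M:\rho_m(P_N,\hat P_m)\le3\cdot2^{-m}\}.$$

Let $\hat G_m$ consist of the edges common to all models in $K_m$, with no edges if $K_m$ is empty. At sample sizes $n_m\le n<n_{m+1}$, give the answer that $\hat G_m$ indicates. Suspend judgment if it indicates none, or if $n<n_1$. The output depends only on which of finitely many orthants contain each observation. So the decision regions are Borel, and their boundaries lie in finitely many hyperplanes.

Let $M$ be the true model, and let $E_m$ be the event $\rho_m(\hat P_m,P_M)\le2^{-m}$. By Chebyshev's inequality, $E_m$ fails with chance at most $m4^m/(4n_m)\le\alpha2^{-m}/4$. On $E_m$ we have $M\in K_m$, and every $N\in K_m$ satisfies

$$\rho_m(P_N,P_M)\le4\cdot2^{-m}. \tag{3}$$

For all large $m$, (3) forces $G(M)\subseteq G(N)$. Otherwise the laws of a sequence of counterexamples would converge to $P_M$ on every rational orthant, and hence weakly, contrary to the hypothesis. Thus $\hat G_m=G(M)$ on $E_m$ for large $m$, which gives consistency.

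On $E_m\cap E_{m+1}$, each $N\in K_{m+1}$ has $\rho_m(P_N,\hat P_m)\le4\cdot2^{-m-1}+2^{-m}$, so $K_{m+1}\subseteq K_m$. With chance greater than $1-\alpha$ all the $E_m$ occur, and then

$$\hat G_1\subseteq\hat G_2\subseteq\dots\subseteq G(M).$$

On this event no false edge is ever asserted and no true answer is ever withdrawn. These two facts give decidability and progressiveness, respectively. $\square$

## 4 Main Result

**Theorem 4.1.** *Let $M=\langle\mathbf X,\mathbf e,B\rangle\in\mathrm{LNG}_d$ and $M_n=\langle\mathbf X_n,\mathbf e_n,B_n\rangle\in\mathrm L_d$. If $P_{M_n}\Rightarrow P_M$, then $B_n\to B$. Consequently, for every $\mathcal M\subseteq\mathrm{LNG}_d$, the set $P[\mathcal M_{i\to j}]$ is weakly open in $P[\mathcal M]$.*

The choice $\mathcal M=\mathrm{LNG}_d^c$ gives Theorem 4.1 of Genin and Mayo-Wilson [2020], and a constant sequence $M_n$ gives identifiability. Their three corollaries also hold for every $\mathcal M\subseteq\mathrm{LNG}_d$.

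**Corollary 4.1.** *The orientation question $\{\mathcal M_{i\to j},\mathcal M_{j\to i}\}$ is statistically decidable. The questions $\{\mathcal M_{i\circ j},\mathcal M_{i\to j},\mathcal M_{j\to i}\}$ and $\{\mathcal M_G:G\text{ acyclic}\}$ are progressively solvable.*

*Proof of Corollary 4.1.* If $B_n\to B$, then each nonzero entry of $B$ is eventually nonzero in $B_n$. So Theorem 4.1 supplies the hypothesis of Theorem 3.1. $\square$

*Proof of Theorem 4.1.* Put $\mathbf Y_n=(I-B)\mathbf X_n$, so that $\mathbf Y_n\Rightarrow\mathbf e$. Define

$$C_n=D_n(I-B_n)(I-B)^{-1},$$

where $D_n$ is the positive diagonal matrix that gives each row of $C_n$ unit length. The $C_n$ lie in a compact set. Let $C$ be any subsequential limit. We show that $C=I$.

The matrix $C_n$ is invertible, and $C_n\mathbf Y_n=D_n\mathbf e_n$ has independent coordinates. By Lemma 2.1, rows $r\ne s$ of $C_n$ split the characteristic function of $\mathbf Y_n$. Passing to the limit in (1), rows $r\neq s$ of $C$ split that of $\mathbf e$. No $e_k$ is Gaussian, so by Lemma 2.2 each column of $C$ has at most one nonzero entry. Each of the $d$ rows has unit length. Hence there is a permutation $\pi$ such that the only nonzero entry in row $r$ is $C_{r,\pi(r)}=\pm1$.

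Along the subsequence,

$$D_n(I-B_n)\to C(I-B), \tag{4}$$

and the $(r,\pi(r))$ entry on the right is $\pm1$. So for large $n$ in the subsequence, $G(M_n)$ contains the edge $\pi(r)\to r$ whenever $\pi(r)\ne r$. A nontrivial cycle of $\pi$ would then give a directed cycle in $G(M_n)$. Therefore $\pi$ is the identity. The left side of (4) has positive diagonal, so all the signs are positive and $C=I$.

It follows that $C_n\to I$ along the whole sequence, that is, $D_n(I-B_n)\to I-B$. The diagonal entries give $D_n\to I$, and so $B_n\to B$.

Finally, let $M\in\mathcal M_{i\to j}$, and let $M_n\in\mathcal M$ with $P_{M_n}\Rightarrow P_M$. Then $(B_n)_{ji}\to B_{ji}\neq0$, so $P_{M_n}\in P[\mathcal M_{i\to j}]$ for all large $n$. This proves openness. $\square$

Once densities are no longer assumed, constants must be counted as Gaussian.

**Example 1:** Let $U$ be uniform on $[0,1]$. The model $X_1=U,\ X_2=X_1+0$ and the model $X_2=U,\ X_1=X_2+0$ have the same observed law and opposite edges. So Theorem 4.1 would fail if constant noise terms were admitted to $\mathrm{LNG}_d$. $\square$

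## 5 Conclusions and Further Questions

Edge hypotheses in LiNGAMs are open because identity (1) survives weak limits and prevents two rows from sharing a non-Gaussian noise term. No moments, densities or coefficient bounds are involved.

Two questions remain. First, Lemma 2.1 needs as many observed variables as noise terms. With latent confounders this fails, and so can decidability [Genin, 2021]. For which confounded models does enough of (1) survive to decide an orientation? Second, the method of Section 3 ranges over an infinite class of models and is not a practical algorithm. Can a test of (1), applied to the empirical characteristic function, give an efficient method with the same guarantees?
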